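# A SHORT CONVERGENCE PROOF FOR A NEWTON METHOD IN UNCERTAIN MULTIOBJECTIVE OPTIMIZATION UNDER A SET DESCENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Newton method of Ghosh, Kishor, and Zhao for multiobjective problems with finitely many twice continuously differentiable, locally strongly convex scenarios. Its convergence theorems are false as published: the method can cycle on two quadratic scenarios in one variable. The published proof uses a descent property of the image sets that the line search does not guarantee. Assuming that property, we prove that a regular accumulation point is stationary and that the whole sequence converges to it superlinearly with unit steps. For Lipschitz Hessians, the rate is quadratic if the ordering cone is polyhedral or no two maximal scenarios are tied at the limit. The proof rests on one Taylor identity. Examples show that neither the descent property nor the restriction on the quadratic rate can be omitted. At regular accumulation points without ties, the descent property is equivalent to stationarity, and a safeguarded method satisfies all the conclusions without assuming it.

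**Keywords.** Newton's method; Partition set; Robust efficiency; Superlinear convergence; Upper set order relation.

## 1. Introduction

In an uncertain multiobjective optimization problem (UMOP), each decision produces one objective vector for each scenario. Ehrgott, Ide, and Schöbel [1] defined robust efficiency by comparing the resulting sets. Kumar et al. [2] gave a Newton method for a different counterpart, in which each objective is replaced by its worst case.

For deterministic problems, Newton's method was developed by Fliege, Graña Drummond, and Svaiter [3]. It was extended to general cones in [4] and analyzed through majorizing functions in [5]. The simplest analysis known to us is that of Chen et al. [6], for one vector objective and the componentwise order. They first establish convergence, and then compare function values at the iterates and at the limit.

Bouza, Quintana, and Tammer [7] introduced partition sets and regular points for set optimization with the *lower* set order. A Newton method for that order appears in [8]. Ghosh, Kishor, and Zhao [9] applied these tools to UMOPs, which require the *upper* set order; see [10] for a quasi-Newton variant. The main result of [9] has three parts:

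(i) every regular accumulation point of the method is stationary [9, Theorem 4.3];

(ii) the steps are eventually full, and convergence is superlinear [9, Theorem 4.5];

(iii) convergence is quadratic if the Hessians are Lipschitz [9, Theorem 4.6].

**These statements cannot be proved as printed, because all three are false.** For the scenarios $\frac12(x-1)^2$ and $\frac12(x+1)^2$, the method started at $1$ alternates between the regular nonstationary points $1$ and $-1$ (Example 5.1). Lowering the minimal elements of a set lowers it in the lower order. Lowering the maximal elements need not lower it in the upper order, since other elements may overtake them. The proof of [9, Theorem 4.2(ii)] overlooks this, and the resulting descent relation is used at the start of the proof of [9, Theorem 4.3].

We therefore assume a consequence of that relation, called (D) below. Under (D), we prove (i) and (ii) for every ordering cone and every regular accumulation point. We also prove (iii) when the cone is polyhedral, as in the usual multiobjective setting, or the limit has no ties. In the remaining case, (iii) can fail even under (D) (Example 5.3).

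The proof is short because stationarity, convergence, and both rates all come from the identity (4.4). It needs no continuity theorem for the value or solution of the Newton subproblem, no estimate comparing successive Newton directions, and no separate convergence proof. It also allows the selected scenarios to change infinitely often.

Several ingredients are known. The multiplier and the estimate behind Lemma 4.1 come from [3, 4]. Lemma 3.1(i) and the merit function $\mu$ are upper-order versions of tools in [7], also used in [9]. The idea of exploiting that the value at the limit lies below the values at the iterates appears in [6]. Passing to limits of normalized errors is a standard device; see, for example, [11].

Section 2 fixes the notation, and Section 3 treats stationary and regular points. Section 4 contains the method and its analysis. Section 5 gives the counterexamples, and Section 6 concludes.

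## 2. Preliminaries

Let $C\subset\mathbb R^m$ be a closed, convex, pointed, solid cone with dual cone $C^*$, and fix $e\in\operatorname{int}C$. Write $y\preceq z$ if $z-y\in C$, and $y\prec z$ if $z-y\in\operatorname{int}C$. For $\Omega=\{\zeta_1,\dots,\zeta_p\}$, put
$$F_i=F(\cdot,\zeta_i):\mathbb R^n\to\mathbb R^m,\qquad F_\Omega(x)=\{F_1(x),\dots,F_p(x)\}.$$
As in [9], each $F_i$ is twice continuously differentiable and locally strongly convex. Convexity is understood with respect to $C$, so that
$$F_i''(x)[d,d]\succ0\quad\text{for all }x\text{ and all }d\ne0. \tag{2.1}$$
For $C=\mathbb R^m_+$, this says that every component has a positive definite Hessian.

**Definition 2.1.** For sets $A,B\subset\mathbb R^m$, write $A\preceq^uB$ if $A\subseteq B-C$, and $A\prec^uB$ if $A\subseteq B-\operatorname{int}C$. A point $\bar x$ is *locally weakly robust efficient* if no $x$ near $\bar x$ satisfies $F_\Omega(x)\prec^uF_\Omega(\bar x)$.

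An element $y\in A$ is *maximal* if no other $z\in A$ satisfies $y\preceq z$. It is *weakly maximal* if no $z\in A$ satisfies $y\prec z$. Every element of a finite set lies below a maximal one.

For a tuple of indices $\alpha=(\alpha_1,\dots,\alpha_s)$, let $f_\alpha=(F_{\alpha_1},\dots,F_{\alpha_s})$. We order $(\mathbb R^m)^s$ by $C^s$, write $e$ also for $(e,\dots,e)$, and set
$$W=\{w\in(C^*)^s:\langle w,e\rangle=1\}.$$
This set is compact and convex, and it is a polytope if $C$ is polyhedral. Since $C^{**}=C$, we have $y\preceq te$ if and only if $\langle w,y\rangle\le t$ for all $w\in W$. Hence the Gerstewitz functional $\psi_e(y)=\min\{t:y\preceq te\}$ satisfies
$$\max_{j}\psi_e(y_j)=\max_{w\in W}\langle w,y\rangle\quad\text{for }y=(y_1,\dots,y_s). \tag{2.2}$$

## 3. Optimality Conditions and Regular Points

**Definition 3.1** ([7, 9]). Let $\vartheta_1,\dots,\vartheta_{\eta(x)}$ be the distinct maximal elements of $F_\Omega(x)$, and let $A_j(x)=\{i:F_i(x)=\vartheta_j\}$. The *partition set* at $x$ is $\mathscr P_x=\prod_jA_j(x)$. A point $\bar x$ is

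(i) *stationary* if $f_\alpha'(\bar x)^\top w=0$ for some $\alpha\in\mathscr P_{\bar x}$ and $w\in W$;

(ii) *regular* if $\eta$ is constant near $\bar x$ and every weakly maximal element of $F_\Omega(\bar x)$ is maximal.

We call $\bar x$ *tie-free* if $\mathscr P_{\bar x}$ has only one element. The numbering of the maximal elements affects nothing below, so we choose it as convenient.

Since $C$ is closed and $\Omega$ is finite, $F_i(x)\preceq F_l(x')$ implies $F_i(\bar x)\preceq F_l(\bar x)$ whenever $x,x'$ are close enough to $\bar x$. For such $x,x'$, maximality gives
$$i\in A_j(\bar x)\ \text{ and }\ F_i(x)\preceq F_l(x')\quad\Longrightarrow\quad l\in A_j(\bar x). \tag{3.1}$$

**Lemma 3.1.** *Let $\bar x$ be regular. For all $x$ near $\bar x$,*

(i) *$\mathscr P_x\subseteq\mathscr P_{\bar x}$;*

(ii) *if $F_\Omega(\bar x)\preceq^uF_\Omega(x)$, then $f_\alpha(\bar x)\preceq f_\alpha(x)$ for every $\alpha\in\mathscr P_x$.*

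*Proof.* (i) For each $j$, choose $i\in A_j(\bar x)$ and a maximal element of $F_\Omega(x)$ above $F_i(x)$. By (3.1), all indices attaining this element belong to $A_j(\bar x)$. The chosen elements are therefore distinct. Since $\eta(x)=\eta(\bar x)$, there are no other maximal elements.

(ii) Each $F_{\alpha_j}(\bar x)$ lies below some maximal element $F_{\alpha_l}(x)$, and (3.1) forces $l=j$. □

**Proposition 3.1.** *Every stationary point $\bar x$ is locally weakly robust efficient.*

*Proof.* Take $\alpha$ and $w$ as in Definition 3.1(i). Then $\bar x$ minimizes the convex function $\langle w,f_\alpha\rangle$. If $x$ is near $\bar x$ and $F_\Omega(x)\prec^uF_\Omega(\bar x)$, then (3.1) gives $f_\alpha(x)\prec f_\alpha(\bar x)$, which contradicts minimality. □

## 4. The Newton Method and Its Convergence

By (2.2), the method of [9] takes the following form.

**Algorithm 1.** Choose $x_0\in\mathbb R^n$ and $\rho\in(0,1)$. For $k=0,1,\dots$, perform these steps.

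*Step 1.* Compute $\mathscr P_{x_k}$.

*Step 2.* Find $(\alpha_k,d_k)\in\mathscr P_{x_k}\times\mathbb R^n$ minimizing
$$\max_{w\in W}\big\langle w,\ f_\alpha'(x_k)d+\tfrac12f_\alpha''(x_k)[d,d]\big\rangle .$$
Let $\theta_k$ be the minimum, and put $q_k(d)=f_{\alpha_k}'(x_k)d+\frac12f_{\alpha_k}''(x_k)[d,d]$.

*Step 3.* Stop if $d_k=0$.

*Step 4.* Let $\tau_k$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ such that
$$f_{\alpha_k}(x_k+\tau d_k)\preceq f_{\alpha_k}(x_k)+\rho\tau q_k(d_k). \tag{4.1}$$

*Step 5.* Set $x_{k+1}=x_k+\tau_kd_k$.

We use the minimax theorem [12]: if $L$ is continuous on $\mathbb R^n\times W$, convex in $d$, and linear in $w$, then $\inf_d\max_wL=\max_w\inf_dL$. It provides $w_k\in W$ with $\min_d\langle w_k,q_k(d)\rangle=\theta_k$. Since $q_k(d_k)\preceq\theta_ke$, this minimum is attained at $d_k$. With $\varphi_k=\langle w_k,f_{\alpha_k}\rangle$ and $H_k=\nabla^2\varphi_k(x_k)$, we obtain
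$$\nabla\varphi_k(x_k)=-H_kd_k,\qquad \max_{w\in W}\langle w,q_k(d_k)\rangle=\langle w_k,q_k(d_k)\rangle=\theta_k=-\tfrac12\langle H_kd_k,d_k\rangle. \tag{4.2}$$

The next lemma says that short steps are accepted. Taking $\bar x=x_k$ shows that Step 4 terminates.

**Lemma 4.1.** *For each $\bar x$, there are $a,\delta>0$ with the following property. If $\|x_k-\bar x\|\le\delta$, then $\theta_k\le-\frac a2\|d_k\|^2$, and (4.1) holds for every $\tau\in(0,1]$ with $\tau\|d_k\|\le\delta$.*

*Proof.* By (2.1) and compactness, there is $a>0$ such that $F_i''(x)[d,d]\succeq a\|d\|^2e$ for all $i$, all $d$, and all $x$ near $\bar x$. The bound on $\theta_k$ follows from (4.2). For small $\delta$, Taylor's formula gives
$$\begin{aligned}f_{\alpha_k}(x_k+\tau d_k)-f_{\alpha_k}(x_k)&\preceq q_k(\tau d_k)+(1-\rho)\tfrac a2\|\tau d_k\|^2e\\&\preceq\tau q_k(d_k)-(1-\rho)\tau\theta_ke\ \preceq\ \rho\tau q_k(d_k).\end{aligned}$$
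Here we used $\tau^2\le\tau$ and $q_k(d_k)\preceq\theta_ke$. □

The descent condition is
$$F_\Omega(x_{k+1})\preceq^uF_\Omega(x_k)+\rho\tau_k\theta_ke\quad\text{for all large }k. \tag{D}$$
We can now state the main result. The additional Hessian bounds listed in [9, Theorem 4.5] need not be assumed.

**Theorem 4.1.** *Suppose that Algorithm 1 generates an infinite sequence satisfying* (D)*, with a regular accumulation point $\bar x$. Then:*

(i) *$\bar x$ is stationary, and hence locally weakly robust efficient.*

(ii) *$\tau_k=1$ for all large $k$, $x_k\to\bar x$, and $\|x_{k+1}-\bar x\|=o(\|x_k-\bar x\|)$.*

(iii) *Suppose also that $f_\alpha''$ is Lipschitz near $\bar x$ for each $\alpha\in\mathscr P_{\bar x}$, and that $C$ is polyhedral or $\bar x$ is tie-free. Then $\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^2)$.*

*Proof.* Translate so that $\bar x=0$, and let $\mu(x)=\max_i\psi_e(F_i(x))$. By (D), $\mu(x_{k+1})\le\mu(x_k)+\rho\tau_k\theta_k$ for large $k$. Thus $\mu(x_k)$ eventually decreases to $\mu(0)$, and $\tau_k\theta_k\to0$.

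Also by (D), for large $k$ the closed set $F_\Omega(x_k)-C$ contains all later sets $F_\Omega(x_l)$. It therefore contains $F_\Omega(0)$. By Lemma 3.1,
$$\alpha_k\in\mathscr P_0\ \text{ and }\ f_{\alpha_k}(0)\preceq f_{\alpha_k}(x_k)\quad\text{if }k\text{ is large and }x_k\text{ is near }0. \tag{4.3}$$

Consider any subsequence along which $x_k\to0$. Along it, Lemma 4.1 gives $\frac a2\|\tau_kd_k\|^2\le\tau_k|\theta_k|\to0$. If $\tau_k<1$, then $2\tau_k$ was rejected, so $2\tau_k\|d_k\|>\delta$. Hence eventually $\tau_k=1$, and $x_{k+1}\to0$.

Refine the subsequence so that $\alpha_k=\alpha$ is constant and $w_k\to w\in W$. Put $f=f_\alpha$, $J=f'(0)$, and $H=\lim H_k$. The matrix $H$ is positive definite by (2.1). Taylor's formula gives $\nabla\varphi_k(0)=\nabla\varphi_k(x_k)-H_kx_k+o(\|x_k\|)$. By (4.2), this reads
$$\boxed{\,J^\top w_k=-H_kx_{k+1}+o(\|x_k\|).\,} \tag{4.4}$$

(i) Passing to the limit in (4.4) gives $J^\top w=0$. So $0$ is stationary, and Proposition 3.1 applies.

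(ii) Let $r_k=\max\{\|x_k\|,\|x_{k+1}\|\}$, which is positive because $d_k\ne0$. Refine again so that $x_k/r_k\to u$ and $x_{k+1}/r_k\to v$. By (4.4), $J^\top w_k/r_k\to-Hv$.

By (4.3), $Ju\succeq0$. Hence $\langle J^\top w_k,u\rangle\ge0$, and so
$$\langle Hv,u\rangle\le0.$$
Next, $q_k(d_k)=Jd_k+O(r_k^2)$, $J^\top w=0$, and $w_k\to w$. Thus (4.2) gives
$$0\le\langle w_k-w,q_k(d_k)\rangle=\langle J^\top w_k,d_k\rangle+o(r_k^2).$$
Dividing by $r_k^2$ and passing to the limit, we get
$$\langle Hv,v-u\rangle\le0.$$
The two inequalities add up to $\langle Hv,v\rangle\le0$. Therefore $v=0$ and $\|u\|=1$, so $\|x_{k+1}\|/\|x_k\|\to0$ along the refined subsequence.

It follows that, for every $\varepsilon>0$, we have $\|x_{k+1}\|<\varepsilon\|x_k\|$ whenever $k$ is large enough and $x_k$ is close enough to $0$. Otherwise, the violating indices would supply a subsequence tending to $0$ that has no such refinement. Since $0$ is an accumulation point, $\varepsilon=\frac12$ shows that the whole sequence converges to $0$. Arbitrary $\varepsilon$ then gives the superlinear rate, and the argument for $\tau_k=1$ applies to the whole sequence.

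(iii) The remainder in (4.4) is now $O(\|x_k\|^2)$. If the claim fails, then $\|x_k\|^2/\|x_{k+1}\|\to0$ along a subsequence. Refine it so that (4.4) holds and $x_{k+1}/\|x_{k+1}\|$ tends to a unit vector $v$. Then $J^\top w_k/\|x_{k+1}\|\to-Hv$, so eventually
$$\langle w_k,Jv\rangle<0. \tag{4.5}$$
If $0$ is tie-free, then $\alpha_{k+1}=\alpha$. In this case (4.3) at $k+1$ gives $Jv\succeq0$, contradicting (4.5).

If $C$ is polyhedral, then $w_k$ is a convex combination of vertices $z$ of $W$ with $\langle z,q_k(d_k)\rangle=\theta_k$. By (4.5), one of these satisfies $\langle z,Jv\rangle<0$, and the same $z$ occurs for infinitely many $k$. We have $\|d_k\|=O(\|x_k\|)$ by (ii), and hence $\theta_k=O(\|x_k\|^2)$. For these $k$, (4.3) gives
$$\langle z,Jx_{k+1}\rangle=\langle z,f(x_k)-f(0)\rangle+\theta_k+O(\|x_k\|^2)\ge-M\|x_k\|^2$$
with a constant $M$. Dividing by $\|x_{k+1}\|$ yields $\langle z,Jv\rangle\ge0$ in the limit, a contradiction. □

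**Remark 4.1.** If $p=1$, then (4.1) implies (D), and every point is regular and tie-free. Thus the added hypotheses hold automatically for deterministic vector optimization.

The rest of this section concerns the role of (D). It can be enforced as follows.

**Algorithm 2.** Make two changes to Algorithm 1. In Step 2, let $\alpha_k$ list all $i$ for which $F_i(x_k)$ is weakly maximal, and minimize over $d$ only. In Step 4, also require
$$F_\Omega(x_k+\tau d_k)\preceq^uF_\Omega(x_k)+\rho\tau\theta_ke. \tag{4.6}$$

Relation (4.2) and Lemma 4.1 hold for any tuple $\alpha_k$. The new line search also terminates. Indeed, (4.1) gives the bound in (4.6) for the listed scenarios. Every other scenario satisfies $F_i(x_k)\prec F_l(x_k)$ for some $l$, so it obeys the bound for small $\tau$.

**Theorem 4.2.** *Let $\bar x$ be a regular, tie-free accumulation point of an infinite sequence generated by either algorithm.*

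(i) *For Algorithm 1, the following are equivalent: condition* (D)*; stationarity of $\bar x$; convergence of $x_k$ to $\bar x$.*

(ii) *For Algorithm 2, assertions* (i)–(iii) *of Theorem 4.1 hold, with no descent assumption.*

*Proof.* Write $\mathscr P_{\bar x}=\{\alpha\}$. If $i$ is not an entry of $\alpha$, regularity gives $F_i(\bar x)\prec F_l(\bar x)$ for some $l$. Together with Lemma 3.1, this shows that both algorithms select $\alpha_k=\alpha$ near $\bar x$.

Near $\bar x$, (4.2) gives $\tau|\theta_k|=\frac12|\langle\nabla\varphi_k(x_k),\tau d_k\rangle|=O(\tau\|d_k\|)$. So, for $i$ and $l$ as above,
$$F_i(x_k+\tau d_k)\prec F_l(x_k)+\rho\tau\theta_ke$$
whenever $\|x_k-\bar x\|$ and $\tau\|d_k\|$ are small. The entries of $\alpha$ are handled by (4.1). Thus, after decreasing $\delta$, *the steps described in Lemma 4.1 also satisfy* (4.6).

(i) Convergence now implies (D), and (D) implies stationarity by Theorem 4.1. Suppose that $\bar x$ is stationary with multiplier $w$. Then $\varphi=\langle w,f_\alpha\rangle$ is strictly convex and minimal at $\bar x$. The sets $\{\varphi\le\varphi(\bar x)+t\}$, $t>0$, therefore form a neighborhood base at $\bar x$. The sequence enters each of them, and by (4.1) it cannot leave a sufficiently small one. Hence $x_k\to\bar x$.

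(ii) The proof of Theorem 4.1 uses only (D), (4.2), the inclusion $\alpha_k\in\mathscr P_{x_k}$ near $\bar x$, and the acceptance of short steps near $\bar x$. Algorithm 2 has all four properties. □

## 5. Illustrative Examples

In all three examples, $F_i''(x)[d,d]=\|d\|^2e$. The quadratic models are then exact, so Algorithm 1 has $\tau_k=1$ and $\theta_k=-\frac12\|d_k\|^2$.

Suppose that $j$ is the only maximal scenario at $x_k$. For $w\in W$, write
$$\langle w,F_j(x)\rangle=\tfrac12\|x\|^2-\langle c_j(w),x\rangle+\langle w,F_j(0)\rangle,$$
where $c_j$ is linear, and let $K_j=c_j(W)$. Then (4.2) says that $x_{k+1}\in K_j$ and $\langle x_k-x_{k+1},c-x_{k+1}\rangle\le0$ for all $c\in K_j$. In other words, *$x_{k+1}$ is the projection of $x_k$ onto $K_j$*.

**Example 5.1** (The published theorems fail). Let $n=1$, $C=\mathbb R^m_+$, $e=(1,\dots,1)$, $\Omega=\{-1,1\}$, and
$$F(x,\zeta)=\tfrac12(x-\zeta)^2e.$$
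Every point is regular. At $x=\pm1$, the only maximal scenario is $\zeta=-x$, whose set $K_j$ is $\{-x\}$. Starting from $x_0=1$, we obtain $x_k=(-1)^k$ for every $\rho$.

At any $x$, a maximal scenario satisfies $|x-\zeta|\ge1$, so the problem has no stationary point at all. The additional hypotheses of [9, Theorem 4.5] hold with $a=b=1$ and $\varepsilon=1-\rho$, and the Hessians are constant. This disproves [9, Theorems 4.3, 4.5, and 4.6].

**Example 5.2** (At a tie, convergence cannot replace (D)). Let $n=2$, $C=\mathbb R^2_+$, $e=(1,1)$, and
$$F(x,\zeta)=\tfrac12\big(\|x\|^2,\ \|x-\zeta\|^2\big),$$
where $\Omega$ consists of two unit vectors with $\langle\zeta_1,\zeta_2\rangle=\frac12$. The two values are always comparable and coincide at $0$, so $0$ is regular.

Here $K_j$ is the segment $[0,\zeta_j]$. At a nonzero point of either segment, the other scenario is the only maximal one. From $x_0=\zeta_1$, the method therefore projects alternately onto the two segments, and $\|x_k\|=2^{-k}$. The convergence is only linear.

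**Example 5.3** (The restriction in Theorem 4.1(iii) is needed). Let $\rho\le\frac12$, and define
$$\beta_k=100^{-k-1},\qquad t_0=1,\qquad t_{k+1}=\beta_{k+1}t_k.$$
Let $\nu_k$ and $u_k$ be the unit vectors in $\mathbb R^2$ with angles $k\pi/2$ and $k\pi/2+\beta_k$, respectively. Take four scenarios, indexed modulo $4$:
$$F_j(x)=\big(\tfrac12\|x\|^2,\ x,\ \langle\nu_j,x\rangle\big)\in\mathbb R^4.$$
Put $e=(1,0,0,0)$ and
$$z_l=\big(1,\ -t_{l+1}(u_{l+1}+3\nu_l),\ 3t_{l+1}\big),\qquad C=\{y:\langle z_l,y\rangle\ge0\text{ for all }l\ge0\}.$$
Then $e\in\operatorname{int}C$, and $W$ is the closed convex hull of the $z_l$. Taking limits shows that the span of the $z_l$ contains $e$ and the four vectors $(0,-\nu_{j+1}-3\nu_j,3)$. These span $\mathbb R^4$, so $C$ is pointed. If componentwise strong convexity is also wanted, apply a linear change of coordinates taking $e$ to $(1,1,1,1)$.

Since $(0,0,0,1)\in C$, the scenarios are totally ordered by $\langle\nu_j,x\rangle$. They coincide at $0$, so $0$ is regular. We claim that $x_k=t_ku_k$ is a run of Algorithm 1 satisfying (D).

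At $x_k$, the only maximal scenario is $k$. The set $K_k$ is the closed convex hull of the points $t_{l+1}b_{l,k}$, $l\ge0$, where
$$b_{l,k}=u_{l+1}+3(\nu_l-\nu_k),\qquad\|b_{l,k}\|\le7.$$
We first show that
$$\langle b_{l,k},x_k\rangle\le-\beta_kt_k=-100\,t_{k+1}\quad\text{for }l<k. \tag{5.1}$$
If $l\not\equiv k\pmod4$, then $\langle b_{l,k},u_k\rangle\le1+3(\sin\beta_k-\cos\beta_k)<-1$. Otherwise $l\le k-4$, and $\langle b_{l,k},u_k\rangle=-\sin(\beta_{l+1}-\beta_k)\le-\beta_k$. This proves (5.1).

Now consider the linear functional $\langle x_k-x_{k+1},\cdot\rangle$ at the points $t_{l+1}b_{l,k}$.

- For $l=k$, the point is $x_{k+1}$, and the value is $t_kt_{k+1}(\sin(0.99\beta_k)-0.01\beta_k)\ge\frac12\beta_kt_kt_{k+1}$.
- For $l<k$, the value is negative by (5.1).
- For $l>k$, the value is at most $14t_kt_{k+2}<\frac12\beta_kt_kt_{k+1}$.

Hence $x_{k+1}$ is the projection of $x_k$ onto $K_k$, as required.

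Condition (D) follows if, for all $l$,
$$t_{l+1}\big(\langle b_{l,k},x_k\rangle-\langle b_{l,k+1},x_{k+1}\rangle\big)\le\tfrac12\big(t_k^2-t_{k+1}^2-\rho\|d_k\|^2\big).$$
Since $t_{k+1}\le10^{-4}t_k$, the right side is at least $t_k^2/5$. The left side is negative for $l<k$ by (5.1), and it is at most $14t_{k+1}t_k<t_k^2/5$ for $l\ge k$. So (D) holds.

The Hessians are constant and $x_k\to0$. However, $t_k=100^{-k(k+3)/2}$, so
$$\frac{\|x_{k+1}\|}{\|x_k\|^2}=\frac{\beta_{k+1}}{t_k}\to\infty.$$
The convergence is not quadratic.

## 6. Conclusion

The convergence theorems of [9] need a descent hypothesis. Under (D), the identity (4.4) gives stationarity and superlinear convergence at any regular accumulation point. With Lipschitz Hessians, it also gives quadratic convergence for polyhedral cones or tie-free limits. At regular tie-free accumulation points, (D) is necessary for stationarity, and Algorithm 2 enforces it.

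Two questions are not addressed here:

- We prove nothing about Algorithm 2 at tied accumulation points. A general theory there needs a wider notion of stationarity, since the robust minimizer $0$ in Example 5.1 is not stationary in the sense of Definition 3.1.
- It remains to be seen whether (4.4) also shortens the analysis of quasi-Newton methods such as [10].

## References

[1] M. Ehrgott, J. Ide, A. Schöbel, Minmax robustness for multi-objective optimization problems, Eur. J. Oper. Res. 239 (2014), 17-31.

[2] S. Kumar, M. A. T. Ansary, N. K. Mahato, D. Ghosh, Y. Shehu, Newton's method for uncertain multiobjective optimization problems under finite uncertainty sets, J. Nonlinear Var. Anal. 7 (2023), 785-809.

[3] J. Fliege, L. M. Graña Drummond, B. F. Svaiter, Newton's method for multiobjective optimization, SIAM J. Optim. 20 (2009), 602-626.

[4] L. M. Graña Drummond, F. M. P. Raupp, B. F. Svaiter, A quadratically convergent Newton method for vector optimization, Optimization 63 (2014), 661-677.

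[5] J. Wang, Y. Hu, C. K. W. Yu, C. Li, X. Yang, Extended Newton methods for multiobjective optimization: majorizing function technique and convergence analysis, SIAM J. Optim. 29 (2019), 2388-2421.

[6] J. Chen, X. Jiang, L. Tang, X. Yang, On the convergence of Newton-type proximal gradient method for multiobjective optimization problems, arXiv:2308.10140, 2023.

[7] G. Bouza, E. Quintana, C. Tammer, A steepest descent method for set optimization problems with set-valued mappings of finite cardinality, J. Optim. Theory Appl. 190 (2021), 711-743.

[8] D. Ghosh, Anshika, Q. H. Ansari, X. Zhao, Newton method for set optimization problems with set-valued mapping of finitely many vector-valued functions, arXiv:2409.19636, 2024.

[9] D. Ghosh, N. Kishor, X. Zhao, A Newton method for uncertain multiobjective optimization problems with finite uncertainty sets, J. Nonlinear Var. Anal. 9 (2025), 81-110.

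[10] K. Gupta, D. Ghosh, C. Tammer, X. Zhao, J. C. Yao, A quasi-Newton method to solve uncertain multiobjective optimization problems with uncertainty set of finite cardinality, arXiv:2505.13967, 2025.

[11] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. 29 (1994), 161-186.

[12] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171-176.
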